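\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{Equity Allocation and Portfolio Selection in Insurance: Exact Distribution-Free Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A discrete time (re-)insurance portfolio is studied, where underwriting levels are positive, contracts run off over several years and only the conditional means and covariances of the annual results are known. One explicit family of mean-variance feedback rules, with a single real parameter, is proved to be optimal in the worst case for every concave utility of the final equity which is not too close to linear, and also for the probability of final insolvency. The optimal values are determined. When underwriting has to stop at ruin, the solution is of the opposite nature: every adapted portfolio is dominated by a deterministic one, provided that the safety loadings exceed a threshold. This threshold is found exactly.
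\end{abstract}

\section{Introduction}

In the model of Taflin \cite{T1,T2}, a company writes each year positive amounts of contracts, which it cannot resell and whose results come in over several years. Its real concern is solvency. Since this gives a non-linear problem, the non-solvency probabilities are replaced in these references by variances, one merit being that no distribution has to be specified. It is left open how much this replacement loses. Moreover the multiplier of the positivity constraint is a stochastic process, which is only approximated. Here the absence of a distribution is taken literally: \emph{only two conditional moments are known, and a portfolio is judged under the least favourable law.} We show that the non-linear problems then have exact solutions.

Let $\eta(k)\in\mathbb{R}^N_+$ be the amounts written at time $k$, where $0\le k\le\bar T$. They may depend in any way on the results already observed. Let $(\Delta U)(t)$ be the result of year $t$, let $K(t)$ be the equity, and let $T>\bar T$ be a date at which all contracts are settled. We denote by $\mathcal P$ the set of laws compatible with the given moments. The first problem concerns the final equity:
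\begin{equation}\label{P1}
\sup_\eta\inf_{P\in\mathcal P}E_P\bigl(V(K(T))\bigr),
\end{equation}
where $V$ is a concave increasing utility, or the indicator of $\{K(T)>0\}$. In the second problem underwriting stops at the ruin time $\tau=\min\{t: K(t)\le0\}$, as in \cite{T2}. The following constraints are imposed, for $1\le t\le T$ and all $P\in\mathcal P$:
\begin{itemize}
\item $C_1$) $E_P((\Delta U)(t))\ge c(t)$ (profitability target)
\item $C_2$) $P(\tau\le t)\le\varepsilon(t)$, where $0<\varepsilon(t)<1$ (ruin constraint)
\item $C_3$) $(\eta(0),\ldots,\eta(\bar T))$ takes its values in a given set $\mathcal X$ (market constraints).
\end{itemize}
The problem is to find
\begin{equation}\label{P2}
\sup_{\eta}\inf_{P\in\mathcal P}E_P\bigl(K(T)-K(0)\bigr)\quad\text{under }(C_1),\ (C_2),\ (C_3).
\end{equation}

Our main result (Theorems \ref{ThUtility} and \ref{ThInsolvency}) is that problem (\ref{P1}) is solved by
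\[
\eta(k)=f_k\,(\gamma-Z(k))_+\,e(k),
\]
where $Z(k)$ is the best estimate of the final equity produced by the contracts already written. The numbers $f_k$ and the vectors $e(k)$ come from the recursion of \cite{T1}, with each matrix inversion replaced by a quadratic program in $\mathbb{R}^N_+$. \emph{Only the number $\gamma$ depends on $V$.} Thus a quadratic criterion, truncated at its vertex, loses nothing, and no stochastic multiplier has to be found. The proof rests on Theorem \ref{ThKernel}: every finitely supported positive variable with the right second moment is, in law, a pricing kernel for some $P\in\mathcal P$. For problem (\ref{P2}) we prove (Theorem \ref{ThRuin}) that reacting to the results is of no use, above a sharp threshold on the loadings.

For one period, the reduction of such worst case problems to the frontier of Markowitz \cite{M} is known, see \cite{Sc,EOO} and, for general utilities, Popescu \cite{P}. The closest multiperiod result known to us is that of Chen, He and Zhang \cite{CHZ}, for liquid assets and the second lower partial moment. Lemma \ref{LemFeedback} is its version with run-off. Multiperiod mean-variance rules for liquid assets are due to Li and Ng \cite{LN}, and to \cite{CGLL} when short sales are excluded. In \cite{LCN} they are used to minimize Chebyshev's bound for the shortfall probability. General Bellman equations for worst case safety probabilities are given in \cite{Y}, and affine policies are proved optimal for another class of robust control problems in \cite{MP}. To our knowledge, Theorems \ref{ThUtility} and \ref{ThInsolvency} are new already for liquid assets. Theorem \ref{ThKernel} is a multiperiod converse to the bound of Hansen and Jagannathan \cite{HJ}. The device of steering the conditional law of a terminal variable is borrowed from the theory of Skorokhod embeddings (cf.\ \cite{CK}). Extremal processes of the type used for problem (\ref{P2}) occur in the line crossing inequality of Dubins and Savage \cite{DS} and in \cite{KPL}.

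We stress that $\mathcal P$ contains laws under which different underwriting years are dependent, and that the least favourable laws are in general of this kind. We do not solve the problem of \cite{T1} for one fixed law, and its ROE constraint is only kept in the form $(C_1)$.

The ruin probability of a deterministic portfolio is studied in Appendix~\ref{AppPlan} and long horizons in Appendix~\ref{AppLong}. All proofs are in Appendix~\ref{AppProofs}.

\section{The model and main results}\label{SecMain}

The run-off present at time $0$ is treated as an underwriting year $k=-1$, with given amounts $\eta(-1)\in\mathbb{R}^N_+$, possibly zero. For $1\le t\le T$ and $-1\le k\le\min(t-1,\bar T)$, let $\xi(k,t)\in\mathbb{R}^N$ be the results, during year $t$, of the unit contracts written at $k$. The vector of all results of year $t$ is denoted $\xi(t)$. These are the coordinates of our sample space, and $\mathcal F_t$ is generated by $\xi(1),\ldots,\xi(t)$. Vectors $\mu(t)$ and positive semi-definite matrices $\Sigma(t)$ are given. By definition $\mathcal P$ consists of the laws, with finite second moments, which satisfy
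\begin{itemize}
\item $H_1$) $E_P(\xi(t)|\mathcal F_{t-1})=\mu(t)$ and $\mathrm{Cov}_P(\xi(t)|\mathcal F_{t-1})\le\Sigma(t)$.
\end{itemize}
A \emph{portfolio} is a sequence of $\mathcal F_k$-measurable variables $\eta(k)\in\mathbb{R}^N_+$, square integrable for each $P\in\mathcal P$, with $\eta(k)=0$ for $k>\bar T$. A deterministic portfolio is called a \emph{plan}. With $\eta_{[t]}=(\eta(k))_{k<t}$ we set
\[
(\Delta U)(t)=\eta_{[t]}\cdot\xi(t),\quad K(t)=K(t-1)+(\Delta U)(t),\quad v_t(\eta)=\eta_{[t]}\cdot\Sigma(t)\eta_{[t]}.
\]
Let $\mu(k,t)$ and $\Sigma(k,t)$ be the blocks corresponding to $\xi(k,t)$, and let $m(k)=\sum_t\mu(k,t)$. For problem (\ref{P1}) we suppose the second order forms of the hypotheses of \cite{T1}:
\begin{itemize}
\item $H_2$) $\sum_t\Sigma(k,t)$ is strictly positive, for $0\le k\le\bar T$
\item $H_3$) $\Sigma(t)$ is block diagonal, with blocks $\Sigma(k,t)$.
\end{itemize}
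For $k>\bar T$ let $f_k=1$ and let $m(k)$, $e(k)$ and $D_k$ be zero. For $k=\bar T,\ldots,0$ define successively
\begin{equation}\label{Rec}
\begin{split}
D_k&=\sum_{t>k}f_t\Sigma(k,t),\qquad e(k)=\arg\max_{x\ge0}\,(2m(k)\cdot x-x\cdot D_kx),\\
1/f_k&=1/f_{k+1}+m(k)\cdot e(k).
\end{split}
\end{equation}
The optimality conditions for $e(k)$ are
\begin{equation}\label{KKT}
(m(k)-D_ke(k))\cdot x\le0\ \text{ for }x\ge0,\qquad e(k)\cdot D_ke(k)=m(k)\cdot e(k).
\end{equation}
In particular $0<f_0\le\cdots\le f_T=1$. Without the restriction $x\ge0$, (\ref{Rec}) is a rewriting of the recursion by which the operator $A$ is inverted in \cite[Appendix A]{T1}. Positivity enters our solution of (\ref{P1}) only through (\ref{KKT}), so $\mathbb{R}^N_+$ may there be replaced by any closed convex cone. Let
\begin{equation}\label{ZG}
\begin{split}
Z(t)&=K(t)+\sum_{s>t}\sum_{k<t}\eta(k)\cdot\mu(k,s),\\
G_t(\eta)&=\sum_{s>t}f_s\sum_{k<t}\eta(k)\cdot\Sigma(k,s)\eta(k).
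\end{split}
\end{equation}
The numbers $z=Z(0)$ and $G=G_0(\eta)$ only depend on $K(0)$ and on the initial run-off. For $\gamma\in\mathbb{R}$ we define the portfolio
\begin{equation}\label{Feedback}
\eta^\gamma(k)=f_k\,(\gamma-Z(k))_+\,e(k),\qquad 0\le k\le\bar T.
\end{equation}

\begin{lemma}\label{LemFeedback}
If $(H_2)$ and $(H_3)$ are satisfied, then the final equity of $\eta^\gamma$ satisfies
$E_P((\gamma-K(T))_+^2)\le f_0(\gamma-z)_+^2+G$ for all $P\in\mathcal P$.
\end{lemma}

The next result supplies the unfavourable laws. It places no condition on the law $\nu$ beyond one relation between its first two moments.

\begin{theorem}\label{ThKernel}
Let $(H_2)$ and $(H_3)$ be satisfied. Let $\nu$ be a finitely supported law on $[0,\infty[$, with first and second moments $n_1$ and $n_2$, and suppose that $n_2=n_1^2/f_0+\lambda^2G$ for some $\lambda\ge0$. Then there is a finite probability space carrying results $\xi$, with law in $\mathcal P$, and a variable $\Lambda$, with law $\nu$, such that for every portfolio
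\begin{equation}\label{Kernel}
E(\Lambda K(T))\le n_1z-\lambda G.
\end{equation}
The conditional covariances of $\xi(t)$ can be taken equal to $\Sigma(t)$.
\end{theorem}

Let $V:\mathbb{R}\to\mathbb{R}$ be concave, non-decreasing and non-constant, with extreme slopes $s_-=V'(+\infty)$ and $s_+=V'(-\infty)$. We suppose that
\begin{equation}\label{Slope}
s_-=0,\quad\text{or}\quad s_+=\infty,\quad\text{or}\quad 4s_-s_+<f_0(s_-+s_+)^2 .
\end{equation}
This only excludes utilities whose slopes stay within a fixed ratio of each other. Let $\tilde V(s)=\sup_x(V(x)-sx)$.

\begin{theorem}\label{ThUtility}
Let $(H_2)$, $(H_3)$ and (\ref{Slope}) be satisfied. Then there is $\gamma\in\mathbb{R}$ such that $\eta^\gamma$ solves problem (\ref{P1}). Moreover
\[
\sup_\eta\inf_{P\in\mathcal P}E_P(V(K(T)))=\inf_{P\in\mathcal P}\sup_\eta E_P(V(K(T)))=W,
\]
where
\begin{equation}\label{Value}
W=\inf_\nu\Bigl(\int\tilde V\,d\nu+n_1z-\sqrt{G\,(n_2-n_1^2/f_0)}\Bigr)\in[-\infty,\infty[
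\end{equation}
and $\nu$ runs over the finitely supported laws on $[0,\infty[$ with $n_2\ge n_1^2/f_0$.
\end{theorem}

Hence the whole multiperiod market, with its run-off and its sign constraints, acts on the value through the three numbers $z$, $G$ and $f_0$. All companies choose the same business mix $e(k)$, whatever their utility. It is the Markowitz mix for the matrix $D_k$, in which a risk weighs more the later it is revealed. As an example, $V(x)=\min(x,0)$ gives that the least worst case expected deficit is $\frac12f_0(\sqrt{z^2+G/f_0}-z)$.

The probability of insolvency is not covered by Theorem \ref{ThUtility}, but it has the same solution.

\begin{theorem}\label{ThInsolvency}
Let $(H_2)$ and $(H_3)$ be satisfied. If $z>0$, then
\begin{equation}\label{Insolvency}
\min_\eta\sup_{P\in\mathcal P}P(K(T)\le0)=\frac{G}{z^2+G/f_0},
\end{equation}
and the minimum is attained by $\eta^\gamma$ with $\gamma=z+G/(f_0z)$. If $z\le0$, then the infimum is $f_0$.
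\end{theorem}

So, for $G>0$ and $\varepsilon<f_0$, the least equity which guarantees the level $\varepsilon$ is exactly
\[
K(0)=\sqrt{G\,(1/\varepsilon-1/f_0)}-m(-1)\cdot\eta(-1).
\]

The rule (\ref{Feedback}) writes more after losses, even when the equity is negative. We now turn to problem (\ref{P2}), where this is forbidden. From here on $K(0)>0$, and the amounts actually written are $\eta(k)1_{\{\tau>k\}}$. Hypotheses $(H_2)$ and $(H_3)$ are dropped and $\mathcal X$ is arbitrary. We suppose instead, for some $\theta\ge0$:
\begin{itemize}
\item $H_4$) $\mu_i(t)\ge\theta\sqrt{\Sigma_{ii}(t)}$, for every $t$ and every component $i$.
\end{itemize}
By the triangle inequality and positivity, every portfolio then satisfies $\eta_{[t]}\cdot\mu(t)\ge\theta\sqrt{v_t(\eta)}$. For a plan $x$, let $a_t=x_{[t]}\cdot\mu(t)$, $v_t=v_t(x)$, $h_0=K(0)$, $p_{-1}=p_0=1$ and
\begin{equation}\label{Product}
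\kappa_t=h_{t-1}+a_t,\qquad h_t=\kappa_t+v_t/\kappa_t,\qquad p_t=p_{t-1}\kappa_t/h_t .
\end{equation}
For $0<\varepsilon<1$, let $\theta(\varepsilon)$ be the root in $]0,1[$ of
\[
2\theta/(1+\theta^2)=\sqrt{\varepsilon'(1-\varepsilon')},\qquad\varepsilon'=\min(\varepsilon,1/2).
\]
Then $\theta(0.005)\approx0.035$, and $\theta(\varepsilon)\le2-\sqrt3$ for all $\varepsilon$.

\begin{theorem}\label{ThRuin}
Let $(H_4)$ be satisfied with $\theta=\theta(\varepsilon)$, and let $\eta$ be a portfolio with $P(\tau\le T)\le\varepsilon$ for all $P\in\mathcal P$. Then there are a plan $x$, which is one of the values taken by $\eta$, and a law $P^*\in\mathcal P$ with the following properties:

(i) Under $P^*$, $\eta$ and $x$ have a.s.\ the same ruin time and the same results.

(ii) For the plan $x$ and every $t$, the law $P^*$ minimizes both $P(\tau>t)$ and $E_P((\Delta U)(t))$ over $\mathcal P$. The first minimum is $p_t$.

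The threshold is sharp. For each $0\le\theta<\theta(\varepsilon)$ there are a model satisfying $(H_4)$, a set $\mathcal X$ and a portfolio with values in $\mathcal X$, whose worst case ruin probability is less than $\varepsilon$ and strictly less than that of every plan in $\mathcal X$.
\end{theorem}

\begin{corollary}\label{CorRuin}
If $(H_4)$ is satisfied with $\theta=\theta(\varepsilon(T))$, then problem (\ref{P2}) has the same value as the finite dimensional problem of maximizing $\sum_{k=-1}^{\bar T}p_k\,m(k)\cdot x(k)$ over the plans $x\in\mathcal X$ with
\[
p_t\ge1-\varepsilon(t),\qquad\sum_{k<t}p_k\,x(k)\cdot\mu(k,t)\ge c(t),\qquad1\le t\le T.
\]
Every maximizer solves (\ref{P2}). One exists if $\mathcal X$ is compact and the constraints can be met.
\end{corollary}

\appendix
\section{Appendix: The ruin probability of a plan}\label{AppPlan}

Let $x$ be a plan and let $\pi_t=1-\kappa_t/h_t$, with the notation (\ref{Product}).

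\begin{proposition}\label{PropPlan}
Let $(H_4)$ be satisfied with $0\le\theta\le1$, and let $P\in\mathcal P$.

(i) If $\sqrt{\pi_t(1-\pi_t)}\le2\theta/(1+\theta^2)$ for all $t$, then $P(\tau>t)\ge p_t$ for all $t$.

(ii) In all cases $P(\tau\le t)\le\frac12(p_t^{-2}-1)$.
\end{proposition}

The construction of $x$ in Theorem \ref{ThRuin} only uses $\mu(t)\ge0$, and gives $p_T\ge1-\varepsilon$. By (ii), this plan therefore has ruin probability at most $\varepsilon+O(\varepsilon^2)$ even when some development years carry no loading.

\section{Long horizons}\label{AppLong}

Suppose that there is no initial run-off, that contracts last $d$ years and that $T=\bar T+d$. We write $\eta_{[t]}=(\eta(t-1),\ldots,\eta(t-d))\in\mathbb{R}^{Nd}_+$ and suppose that, in this indexing, $\mu$ and $\Sigma$ do not depend on $t$. The diagonal blocks of $\Sigma$ are denoted $\Sigma_1,\ldots,\Sigma_d$, and $m=m(k)$.

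\begin{proposition}\label{PropLotka}
Let $(H_2)$ and $(H_3)$ be satisfied and let $m$ have a positive component. Let $\rho>1$ be the unique root of
\[
\rho^{-1}+\max_{x\ge0}\Bigl(2m\cdot x-\sum_{j=1}^d\rho^j\,x\cdot\Sigma_jx\Bigr)=1 .
\]
Then $\rho^{\bar T+1}\le1/f_0\le\rho^{\bar T+d}$.
\end{proposition}

By Theorem \ref{ThInsolvency}, any final target can thus be reached with a probability of failure which is exponentially small in $\bar T$. The ruin constraint changes this completely. Let $\|y\|^2=y\cdot\Sigma y$, let $\bar x=(x,\ldots,x)$ for $x\in\mathbb{R}^N$, and let
\[
\theta_*=\max_{0\ne x\ge0}\frac{\mu\cdot\bar x}{\|\bar x\|},\qquad\Theta=\max_{0\ne y\ge0}\frac{\mu\cdot y}{\|y\|},\qquad\ell=-\log(1-\varepsilon).
\]

\begin{proposition}\label{PropGrowth}
Let $\Sigma$ and all components of $\mu$ be strictly positive, and let $\Theta^2\varepsilon<1-\varepsilon$. Let $W_T$ be the supremum of $\inf_PE_P(K(T))$ under the sole constraint $\sup_PP(\tau\le T)\le\varepsilon$. Then
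\[
\log(W_T/K(0))=\theta_*\sqrt{\ell T}+O(1),\qquad T\to\infty .
\]
\end{proposition}

The best compounded ROE which can be guaranteed over $T$ years is therefore $\theta_*\sqrt{\ell/T}+O(1/T)$ per year.

\section{Proofs}\label{AppProofs}

We shall use the following way of realizing a scalar noise. Let $y$ be a vector, $v=y\cdot\Sigma(t)y$, and let $X$ be centred with variance at most $v$. Put
\begin{equation}\label{Realize}
\xi(t)=\mu(t)+X\,\Sigma(t)y/v,
\end{equation}
and $\xi(t)=\mu(t)$ if $v=0$. Then $\xi(t)$ has mean $\mu(t)$, its covariance is at most $\Sigma(t)$ by the Schwarz inequality, and $y\cdot(\xi(t)-\mu(t))=X$.

\subsection{Proofs of the results on the final equity}

Definition (\ref{ZG}) and $(H_3)$ give $Z(T)=K(T)$, $G_T=0$ and
\begin{align}
Z(t+1)&=Z(t)+m(t)\cdot\eta(t)+\eta_{[t+1]}\cdot(\xi(t+1)-\mu(t+1)),\label{Zstep}\\
G_{t+1}(\eta)&+f_{t+1}v_{t+1}(\eta)=G_t(\eta)+\eta(t)\cdot D_t\eta(t).\label{Gstep}
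\end{align}
We note that $G_{t+1}(\eta)$ and $v_{t+1}(\eta)$ are $\mathcal F_t$-measurable.

\medskip\noindent
\textbf{Proof of Lemma \ref{LemFeedback}}
Square integrability of $\eta=\eta^\gamma$ follows by induction from (\ref{Zstep}). Let $Y=\gamma-Z(t)$. By (\ref{Rec}), $(Y-m(t)\cdot\eta(t))_+=Y_+f_t/f_{t+1}$. Since $(x+h)_+^2\le x_+^2+2x_+h+h^2$, formulas (\ref{Zstep}), (\ref{Gstep}) and (\ref{KKT}) give
\[
\begin{split}
E_P\bigl(f_{t+1}(\gamma-Z(t+1))_+^2+G_{t+1}\,\big|\,\mathcal F_t\bigr)
&\le f_t^2Y_+^2\bigl(1/f_{t+1}+m(t)\cdot e(t)\bigr)+G_t\\
&=f_tY_+^2+G_t .
\end{split}
\]
Iteration from $t=T-1$ to $t=0$ proves the lemma.

\begin{lemma}\label{LemSplit}
Let $\nu=\sum_i\omega_i\delta_{s_i}$ be a finitely supported law, with all $\omega_i>0$. Let $J$ be a continuous function of the laws carried by the points $s_i$, with $J(\delta_{s_i})\le g\le J(\nu)$ for all $i$. Then $\nu$ is a finite convex combination of such laws $\nu_i$, with $J(\nu_i)=g$.
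\end{lemma}

\noindent
\textbf{Proof}
We may suppose $J(\nu)>g$. By continuity there is $r_i\in\,]0,1]$ such that $\nu_i=(1-r_i)\nu+r_i\delta_{s_i}$ satisfies $J(\nu_i)=g$. Then
$\sum_i(\omega_i/r_i)(\nu_i-\nu)=\sum_i\omega_i(\delta_{s_i}-\nu)=0$,
which proves the statement.

\medskip\noindent
\textbf{Proof of Theorem \ref{ThKernel}}
For a law $\nu'$ with moments $n_1'$ and $n_2'$, let $J_t(\nu')=n_2'-n_1'^2/f_t$. We construct a finite tree, with filtration $(\mathcal G_t)$, and on it a martingale of laws $\nu_t$, starting from $\nu_0=\nu$. The mean of $\nu_t$ is denoted $\Lambda_t$, and we put
\[
w(-1)=\lambda\eta(-1),\qquad w(k)=\Lambda_ke(k)\quad(k\ge0).
\]
The construction will preserve the relation
\begin{equation}\label{Invariant}
J_t(\nu_t)=G_t(w),
\end{equation}
which holds for $t=0$ by hypothesis. Suppose that it holds at a node of time $t<T$, and let $v=v_{t+1}(w)$. By (\ref{Rec}), (\ref{KKT}) and (\ref{Gstep}),
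\[
J_{t+1}(\nu_t)=J_t(\nu_t)+\Lambda_t^2\,m(t)\cdot e(t)=G_t(w)+w(t)\cdot D_tw(t)=G_{t+1}(w)+f_{t+1}v .
\]
Moreover $J_{t+1}(\delta_s)=s^2(1-1/f_{t+1})\le0\le G_{t+1}(w)$. Lemma \ref{LemSplit} therefore writes $\nu_t$ as a mixture of laws $\nu_{t+1}$ which satisfy (\ref{Invariant}) at time $t+1$. These define the successors of the node and their probabilities. Since
\[
E(J_{t+1}(\nu_{t+1})|\mathcal G_t)=J_{t+1}(\nu_t)-\mathrm{Var}(\Lambda_{t+1}|\mathcal G_t)/f_{t+1},
\]
the variable $X=-(\Lambda_{t+1}-\Lambda_t)/f_{t+1}$ has conditional mean zero and conditional variance exactly $v$. We define $\xi(t+1)$ by (\ref{Realize}), with $y=w_{[t+1]}$. Then
\begin{equation}\label{Cov}
E\bigl((\Lambda_{t+1}-\Lambda_t)(\xi(t+1)-\mu(t+1))\,\big|\,\mathcal G_t\bigr)=-f_{t+1}\Sigma(t+1)w_{[t+1]} .
\end{equation}
This is also true if $v=0$, since both sides then vanish. We may add to $\xi(t+1)$ a conditionally independent centred noise with finite support, so that its conditional covariance equals $\Sigma(t+1)$. This does not affect (\ref{Cov}). Hypothesis $(H_1)$ holds for $(\mathcal G_t)$, hence also for the smaller filtration $(\mathcal F_t)$.

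At time $T$, relation (\ref{Invariant}) says that $\nu_T$ has variance zero. So $\nu_T=\delta_{\Lambda_T}$, and $\Lambda=\Lambda_T$ has the law $E(\nu_T)=\nu$. For any portfolio, (\ref{Zstep}), (\ref{Cov}) and $(H_3)$ now give
\[
\begin{split}
E(\Lambda K(T))&=n_1z+\sum_{k\ge0}E(\Lambda_k\,m(k)\cdot\eta(k))-\sum_{t=1}^Tf_t\sum_{k<t}E(\eta(k)\cdot\Sigma(k,t)w(k))\\
&=n_1z-\lambda G+\sum_{k\ge0}E\bigl(\Lambda_k\,(m(k)-D_ke(k))\cdot\eta(k)\bigr).
\end{split}
\]
The last sum is at most zero, by (\ref{KKT}) and $\Lambda_k\ge0$.

\medskip\noindent
\textbf{Proof of Theorem \ref{ThUtility}}
We first prove that $\inf_P\sup_\eta E_P(V(K(T)))\le W$. Let $\nu$ be as in (\ref{Value}). If $G>0$, then Theorem \ref{ThKernel} applies with $\lambda G=\sqrt{G(n_2-n_1^2/f_0)}$. If $G=0$, then the expression in (\ref{Value}) is affine in $\nu$. By Lemma \ref{LemSplit}, with $J=J_0$ and $g=0$, we can then replace $\nu$ by a law with $n_2=n_1^2/f_0$ without increasing it, and Theorem \ref{ThKernel} applies with $\lambda=0$. In both cases the claim follows from (\ref{Kernel}) and
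$V(K(T))\le\tilde V(\Lambda)+\Lambda K(T)$.

It remains to find $\gamma$ such that $\eta^\gamma$ guarantees $W$. We may suppose $W>-\infty$. For $n=(n_1,n_2)$, let $A(n)$ be the infimum of $\int\tilde Vd\nu$ over the finitely supported laws on $[0,\infty[$ with these moments. Let
\[
B(n)=n_1z-\sqrt{G(n_2-n_1^2/f_0)}\quad\text{if }n_1\ge0\text{ and }n_2\ge n_1^2/f_0,
\]
and $B(n)=+\infty$ otherwise. Both functions are convex, $A\ge V(0)$, and $W=\inf(A+B)$. The function $\tilde V$ is finite on $]s_-,s_+[$. The supremum of $n_2/n_1^2$ over the laws on this interval is $(s_-+s_+)^2/(4s_-s_+)$, or $+\infty$ if $s_-=0$ or $s_+=\infty$. By (\ref{Slope}) some law charging three points of the interval thus has $n_2>n_1^2/f_0$. Its moments are an interior point of the domains of both $A$ and $B$. In this situation Fenchel's theorem \cite[Theorem 31.1]{R} states that there is $(\gamma,b)\in\mathbb{R}^2$ with
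\[
W=\inf_n\bigl(A(n)+\gamma n_1-bn_2\bigr)+\inf_n\bigl(B(n)-\gamma n_1+bn_2\bigr).
\]
Both terms are finite. The first is $c=\inf_{s\ge0}(\tilde V(s)+\gamma s-bs^2)$. Writing $n_2=n_1^2/f_0+r$, the second is
\[
\inf_{n_1\ge0}\bigl((z-\gamma)n_1+bn_1^2/f_0\bigr)+\inf_{r\ge0}\bigl(br-\sqrt{Gr}\bigr),
\]
so $b\ge0$. If $b>0$, then $W=c-(f_0(\gamma-z)_+^2+G)/(4b)$, while
\[
V(x)=\inf_{s\ge0}(\tilde V(s)+sx)\ge c+\inf_{s\ge0}\bigl((x-\gamma)s+bs^2\bigr)=c-\frac{(\gamma-x)_+^2}{4b}.
\]
Lemma \ref{LemFeedback} gives $E_P(V(K(T)))\ge W$ for $\eta^\gamma$ and all $P\in\mathcal P$. If $b=0$, then finiteness forces $G=0$ and $\gamma\le z$, and $W=c=V(\gamma)$. In this case Lemma \ref{LemFeedback} gives $K(T)\ge\gamma$ a.s., with the same conclusion.

\medskip\noindent
\textbf{Proof of Theorem \ref{ThInsolvency}}
For $0<f\le1$ and $g\ge0$, let
\[
\Psi_f(x,g)=\inf_{\gamma>0}\frac{f(\gamma-x)_+^2+g}{\gamma^2}.
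\]
If $x\le0$, then $\Psi_f(x,g)=f$. If $x>0$, then the infimum is attained at $\gamma=x+g/(fx)$ and equals $g/(x^2+g/f)=f(1-x/\gamma)$. In particular $\Psi_1(x,0)=1_{\{x\le0\}}$. Since $1_{\{x\le0\}}\le(\gamma-x)_+^2/\gamma^2$, Lemma \ref{LemFeedback} proves that the value is at most $\Psi_{f_0}(z,G)$, with the stated $\gamma$ if $z>0$.

For the opposite inequality we first show that, given $x\in\mathbb{R}$ and $g,v\ge0$, there is a centred $X$, with at most two values and variance at most $v$, such that
\begin{equation}\label{TwoPoint}
E(\Psi_f(x+X,g))=\Psi_f(x,g+fv).
\end{equation}
If $x\le0$ or $v=0$, take $X=0$. Otherwise let $\gamma=x+(g/f+v)/x$. The equation $u(\gamma-u)=g/f$ has roots $u_\pm$ with $0\le u_-<x<u_+$ and $(x-u_-)(u_+-x)=v$. Let $x+X$ take the values $u_\pm$ and have mean $x$. Its variance is then $v$. At both roots $\Psi_f(u_\pm,g)=f(1-u_\pm/\gamma)$, also when $u_-=0$. The left side of (\ref{TwoPoint}) is therefore $f(1-x/\gamma)$, which is its right side.

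Next, for $Y\in\mathbb{R}$ and any permitted value of $\eta(t)$,
\begin{equation}\label{Best}
f_{t+1}(Y-m(t)\cdot\eta(t))_+^2+\eta(t)\cdot D_t\eta(t)\ge f_tY_+^2 .
\end{equation}
In fact, let $s=f_tY_+$. The first term is at least $2s(Y-m(t)\cdot\eta(t))-s^2/f_{t+1}$. By the definition of $e(t)$, the second is at least $2s\,m(t)\cdot\eta(t)-s^2m(t)\cdot e(t)$. The sum of these bounds is $2sY-s^2/f_t=f_tY_+^2$.

Now fix a portfolio. We construct a finitely supported $P\in\mathcal P$ year by year. At a node of time $t$, choose $X$ as in (\ref{TwoPoint}), with $f=f_{t+1}$, $x=Z(t)+m(t)\cdot\eta(t)$, $g=G_{t+1}(\eta)$ and $v=v_{t+1}(\eta)$. Realize it by (\ref{Realize}), with $y=\eta_{[t+1]}$. Then (\ref{Zstep}), (\ref{Gstep}) and (\ref{Best}) give
\[
E_P\bigl(\Psi_{f_{t+1}}(Z(t+1),G_{t+1})\big|\mathcal F_t\bigr)=\Psi_{f_{t+1}}\bigl(x,G_t+\eta(t)\cdot D_t\eta(t)\bigr)\ge\Psi_{f_t}(Z(t),G_t).
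\]
Hence $P(K(T)\le0)\ge\Psi_{f_0}(z,G)$.

\subsection{Proofs of the results on ruin}

\textbf{Proof of Proposition \ref{PropPlan}}
(i) We first note that
\begin{equation}\label{Load}
a_t^2+v_t\le2a_th_t .
\end{equation}
If $v_t\le a_t^2$, this follows from $0\le a_t\le h_t$. Otherwise $s=a_t/\sqrt{v_t}$ belongs to $[\theta,1[$, and (\ref{Load}) reads $\sqrt{v_t}/h_t\le2s/(1+s^2)$. This holds by hypothesis, since $\sqrt{v_t}/h_t=\sqrt{\pi_t(1-\pi_t)}$.

Fix $n\le T$. We construct polynomials $q_t(u)=\beta_tu(\lambda_t-u)$, with $\beta_t>0$ and $\lambda_t\ge2h_t$, starting from $q_n(u)=1-(1-u/h_n)^2$. Given $q_t$, let $\tilde q(u)=q_t(u+a_t)-\beta_tv_t$. By (\ref{Load}), $\tilde q(0)\ge0$. Put
\[
q_{t-1}(u)=\tilde q(u)-\tilde q(0)(1-u/h_{t-1})^2 .
\]
This is a strictly concave quadratic which vanishes at $0$, and $q_{t-1}'(h_{t-1})=q_t'(\kappa_t)\ge0$. So it has the required form. Moreover $q_{t-1}\le\tilde q$ and
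\[
q_{t-1}(h_{t-1})=\beta_t\kappa_t(\lambda_t-h_t)=(\kappa_t/h_t)\,q_t(h_t).
\]
Since $q_t\le0$ on $]-\infty,0]$, hypothesis $(H_1)$ gives
\[
E_P(q_t(K(t))1_{\{\tau>t\}})\ge E_P(q_t(K(t))1_{\{\tau>t-1\}})\ge E_P(q_{t-1}(K(t-1))1_{\{\tau>t-1\}}).
\]
As $q_n\le1=q_n(h_n)$, it follows that $P(\tau>n)\ge q_0(h_0)=p_n$.

(ii) Let $b_t=K(0)+a_1+\cdots+a_t$, which is non-decreasing. The H\'ajek--R\'enyi inequality for martingales \cite{C} gives $P(\tau\le t)\le\sum_{s\le t}v_s/b_s^2$. By (\ref{Product}),
\begin{equation}\label{Mean}
p_th_t=p_{t-1}\kappa_t=K(0)+\sum_{s\le t}p_{s-1}a_s\le b_t .
\end{equation}
Since $v_t/\kappa_t^2=p_{t-1}/p_t-1$, we obtain
$v_t/b_t^2\le(p_t^{-1}-p_{t-1}^{-1})p_{t-1}^{-1}\le\frac12(p_t^{-2}-p_{t-1}^{-2})$.
Summation proves (ii).

\medskip\noindent
\textbf{Proof of Theorem \ref{ThRuin}}
We define vectors $\xi^+(t)$ and the plan $x$ together. Given $\xi^+(1),\ldots,\xi^+(t-1)$, let $x(t-1)$ be the value of $\eta(t-1)$ on this history. This determines $\kappa_t$ and $h_t$. Let $X_t=v_t/\kappa_t$ with probability $\kappa_t/h_t$, and $X_t=-\kappa_t$ otherwise. Then $X_t$ is centred, with variance $v_t$. Realize it by (\ref{Realize}), with $y=x_{[t]}$, and let $\xi^+(t)$ be the vector corresponding to the first value. Let $P^*$ be the law under which these years are independent.

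As long as $\xi(t)=\xi^+(t)$, the portfolios $\eta$ and $x$ coincide and $K(t)=h_t>0$. In the first year where this fails, $K(t)=0$ and both stop. This proves (i), and $P^*(\tau>t)=p_t$. In particular $p_T\ge1-\varepsilon$, so $\pi_t\le\varepsilon$ for all $t$. Proposition \ref{PropPlan}(i) then gives $P(\tau>t)\ge p_t$ for the plan and all $P\in\mathcal P$. Finally
\begin{equation}\label{Result}
E_P((\Delta U)(t))=\sum_{k<t}P(\tau>k)\,x(k)\cdot\mu(k,t)
\end{equation}
has non-negative coefficients, which proves (ii).

To prove sharpness, choose $\theta<\theta'<\theta(\varepsilon)$ and then $0<w<1$ with
\[
w/(1+w)<\varepsilon,\qquad2\theta'/(1+\theta'^2)<\sqrt w/(1+w).
\]
Let $a=\theta'\sqrt w$ and $\gamma=1+w$, so that $a^2+w>2a\gamma$. Take $T=2$, one-year contracts and $K(0)=1-a-\delta$. The first year has a prescribed contract, with mean $\delta$ and variance bound $\delta^2$. In the second year one unit must be written, either of a contract with mean $a$ and variance bound $w$, or of one with mean $L$ and variance bound $L^2$. Hypothesis $(H_4)$ is satisfied, and $\mathcal X$ has two points.

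By (\ref{TwoPoint}), applied twice with $f=1$, the first plan has worst case ruin probability at least
\[
(w+\delta^2)/(1+w+\delta^2)=w/\gamma+\delta^2/\gamma^2+O(\delta^4).
\]
For the second plan it is at least $L^2/(L^2+(1-a+L)^2)$, which tends to $1/2>w/\gamma$ as $L\to\infty$.

Now let $u=K(1)+a$, which has mean $1$, and write the second contract exactly when $u\le\sqrt w$. By Cantelli's inequality, the conditional probability of ruin is at most $\psi(u)$, where $\psi=1$ for $u\le a$, $\psi=1/2$ for $a<u\le\sqrt w$, and $\psi=w/(w+u^2)$ for $u>\sqrt w$. The polynomial $Q(u)=((\gamma-u)^2+w)/\gamma^2$ satisfies $Q(a)>1$ and
\[
Q(u)-\frac{w}{w+u^2}=\frac{(u-1)^2(u-w)^2}{\gamma^2(w+u^2)} .
\]
Since $w<\sqrt w$, for small $c>0$ the convex polynomial $Q_c(u)=Q(u)-c(u-1)^2$ dominates $w/(w+u^2)$ on $[\sqrt w,\infty[$, satisfies $Q_c(a)\ge1$, and decreases on $]-\infty,1]$. Hence $Q_c\ge\psi$. The ruin probability of this portfolio is thus at most $w/\gamma+(\gamma^{-2}-c)\delta^2$. Taking $L$ large and $\delta$ small completes the proof.

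\medskip\noindent
\textbf{Proof of Corollary \ref{CorRuin}}
If $\eta$ satisfies $(C_1)$--$(C_3)$, then it does so under $P^*$. By Theorem \ref{ThRuin} and (\ref{Result}), its plan $x$ satisfies the finite dimensional constraints and has at least the same value. Conversely, let $x$ satisfy these constraints. By Proposition \ref{PropPlan}(i) and (\ref{Result}), it satisfies $(C_1)$--$(C_3)$ and guarantees its finite dimensional value. Existence follows from the continuity of $p_t$ in $x$.

\subsection{Proofs of the results in Appendix \ref{AppLong}}

\textbf{Proof of Proposition \ref{PropLotka}}
The left side of the equation for $\rho$ is continuous and strictly decreasing, exceeds $1$ at $\rho=1$ and tends to zero. So the root exists and is unique. With $H_k=1/f_k$, the recursion (\ref{Rec}) reads
\[
H_k=H_{k+1}+\max_{x\ge0}\Bigl(2m\cdot x-\sum_jx\cdot\Sigma_jx/H_{k+j}\Bigr).
\]
The right side is increasing and homogeneous of degree one in $(H_{k+1},\ldots,H_{k+d})$, and $k\mapsto\rho^{-k}$ is a solution. The inequalities $\rho^{\bar T+1-k}\le H_k\le\rho^{\bar T+d-k}$ hold for $\bar T<k\le T$, so they propagate down to $k=0$.

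\medskip\noindent
\textbf{Proof of Proposition \ref{PropGrowth}}
The constants below do not depend on $T$ or on the portfolio. For a plan, let $r_t=\|x_{[t]}\|/\kappa_t$ and $g_t=a_t/\kappa_t$. Then
\[
-\log p_T=\sum_t\log(1+r_t^2),\qquad h_t=h_{t-1}(1+r_t^2)/(1-g_t).
\]
If $p_T\ge1-\varepsilon$, then $\sum r_t^2\le\varepsilon/(1-\varepsilon)$, and $g_t\le\Theta r_t$ is bounded away from $1$. Consequently
\begin{equation}\label{LogGrowth}
\log(h_T/K(0))=\sum_tg_t+O(1).
\end{equation}

Given a portfolio which satisfies the constraint, construct $x$ and $P^*$ as in the proof of Theorem \ref{ThRuin}. Then $p_T\ge1-\varepsilon$ and $E_{P^*}(K(T))\le K(0)+\sum a_t\le h_T$. Let $s=\sum_kx(k)/\kappa_{k+1}$. The $j$-th block of $\sum_tx_{[t]}/\kappa_t$ is $\sum_kx(k)/\kappa_{k+j}$. We have $|x(k)|/\kappa_{k+1}=O(r_{k+1})$. Since $\kappa_t/\kappa_{t+1}=(1-g_{t+1})/(1+r_t^2)$, we also have $1-\kappa_{k+1}/\kappa_{k+j}=O(r_{k+1}+\cdots+r_{k+d})$. Therefore
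$\sum_tx_{[t]}/\kappa_t=\bar s+O(\sum r_t^2)=\bar s+O(1)$, and
\[
\sum_tg_t=\mu\cdot\bar s+O(1)\le\theta_*\|\bar s\|+O(1)\le\theta_*\sum_tr_t+O(1).
\]
As $r_t=\sqrt{\log(1+r_t^2)}+O(r_t^2)$, the Schwarz inequality gives $\sum r_t\le\sqrt{\ell T}+O(1)$. With (\ref{LogGrowth}) this proves the upper bound.

For the lower bound, choose $x_*\ge0$ with $\mu\cdot\bar x_*=1$ and $\|\bar x_*\|=1/\theta_*$. Define recursively $x(k)=\delta h_kx_*$ for $0\le k\le\bar T$. Since $h_t$ is non-decreasing, $x_{[t]}/\kappa_t=O(\delta)$ for all $t$. Hence $h_t/h_{t-1}=1+O(\delta)$, and $x_{[t]}/\kappa_t=\delta\bar x_*+O(\delta^2)$ for $d\le t\le\bar T+1$. It follows that
\[
-\log p_T\le T\delta^2/\theta_*^2+O(T\delta^3+\delta^2).
\]
Take $\delta=\theta_*\sqrt{\ell/T}-C/T$, with $C$ a sufficiently large constant. For large $T$ we then have $p_T\ge1-\varepsilon$ and $\sum g_t=\theta_*\sqrt{\ell T}+O(1)$. Hypothesis $(H_4)$ holds with some $\theta>0$ and $\pi_t=O(\delta^2)$, so Proposition \ref{PropPlan}(i) applies for large $T$. The plan thus satisfies the constraint. By (\ref{Result}) and (\ref{Mean}) it guarantees $E_P(K(T))\ge p_Th_T\ge(1-\varepsilon)h_T$. Formula (\ref{LogGrowth}) completes the proof.

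\begin{thebibliography}{99}
\bibitem{CHZ} L. Chen, S. He and S. Zhang, \emph{Tight bounds for some risk measures, with applications to robust portfolio selection}, Oper. Res. \textbf{59} (2011), 847--865.
\bibitem{C} Y. S. Chow, \emph{A martingale inequality and the law of large numbers}, Proc. Amer. Math. Soc. \textbf{11} (1960), 107--111.
\bibitem{CK} A. M. G. Cox and S. K\"allblad, \emph{Model-independent bounds for Asian options: a dynamic programming approach}, SIAM J. Control Optim. \textbf{55} (2017), 3409--3436.
\bibitem{CGLL} X. Cui, J. Gao, X. Li and D. Li, \emph{Optimal multi-period mean-variance policy under no-shorting constraint}, European J. Oper. Res. \textbf{234} (2014), 459--468.
\bibitem{DS} L. E. Dubins and L. J. Savage, \emph{A Tchebycheff-like inequality for stochastic processes}, Proc. Nat. Acad. Sci. USA \textbf{53} (1965), 274--275.
\bibitem{EOO} L. El Ghaoui, M. Oks and F. Oustry, \emph{Worst-case value-at-risk and robust portfolio optimization: a conic programming approach}, Oper. Res. \textbf{51} (2003), 543--556.
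\bibitem{HJ} L. P. Hansen and R. Jagannathan, \emph{Implications of security market data for models of dynamic economies}, J. Political Economy \textbf{99} (1991), 225--262.
\bibitem{KPL} W. M. Koolen, M. F. P\'erez-Ortiz and T. Lardy, \emph{A generalisation of Ville's inequality to monotonic lower bounds and thresholds}, arXiv:2502.16019.
\bibitem{LCN} D. Li, T.-F. Chan and W.-L. Ng, \emph{Safety-first dynamic portfolio selection}, Dynam. Contin. Discrete Impuls. Systems \textbf{4} (1998), 585--600.
\bibitem{LN} D. Li and W.-L. Ng, \emph{Optimal dynamic portfolio selection: multiperiod mean-variance formulation}, Math. Finance \textbf{10} (2000), 387--406.
\bibitem{M} H. Markowitz, \emph{Portfolio selection}, J. Finance \textbf{7} (1952), 77--91.
\bibitem{MP} K. Murthy and D. Padmanabhan, \emph{Optimality of affine policies in distributionally robust constrained linear control}, arXiv:2612.05120.
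\bibitem{P} I. Popescu, \emph{Robust mean-covariance solutions for stochastic optimization}, Oper. Res. \textbf{55} (2007), 98--112.
\bibitem{R} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Sc} H. Scarf, \emph{A min-max solution of an inventory problem}, in Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958, 201--209.
\bibitem{T1} E. Taflin, \emph{Equity allocation and portfolio selection in insurance: a simplified portfolio model}, arXiv preprint, July 1999.
\bibitem{T2} E. Taflin, \emph{Equity allocation and portfolio selection in insurance}, arXiv:math/9907160.
\bibitem{Y} I. Yang, \emph{A dynamic game approach to distributionally robust safety specifications for stochastic systems}, arXiv:1701.06260.
\end{thebibliography}

\end{document}
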